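# A SHORT PROOF OF SECOND ORDER SUFFICIENCY FOR STATE-CONSTRAINED BOUNDARY CONTROL OF SEMILINEAR ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For elliptic boundary control problems with control bounds and state constraints, Casas, Tröltzsch and Unger proved that a coercivity condition on the Lagrange function implies quadratic growth in $L^2$ on an $L^\infty$-neighborhood of a stationary control. They assume smooth data, the Zowe–Kurcyusz regularity condition, and sufficient integrability of the adjoint state. We give a short proof under the same hypotheses. It uses neither the generalized open mapping theorem nor the differentiability theory of the control-to-state map, and it does not split the quadratic form. A few more lines give their refinement for strongly active state constraints in dimensions $n\le4$ instead of $n=2$. For this refinement the control must still enter the boundary condition through an additive linear term.

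**Key words.** Boundary control, state constraints, sufficient optimality conditions, two-norm discrepancy, quadratic growth

**AMS subject classifications.** 49K20, 35J25

**1. Introduction.** A stationary point of a nonconvex control problem need not be a local minimum, and second order conditions are the usual way to certify that it is one. For the theory in Banach spaces we refer to Maurer and Zowe [11] and to Bonnans and Shapiro [1]. In optimal control the functionals are typically differentiable in $L^\infty$, while their second derivatives can be coercive only in $L^2$. On this *two-norm discrepancy*, see Ioffe [10].

Casas, Tröltzsch and Unger treated elliptic boundary control with control bounds in [6] and added state constraints in [7]. As Dontchev, Hager, Poore and Yang [8] had done for ordinary differential equations, they require no coercivity where the control bounds are strongly active. Sufficient conditions for state-constrained problems on other cones were found later, for instance by Casas, de los Reyes and Tröltzsch [4] and by Casas, Chrysafinos and Mateos [3].

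Our subject is the main result of [7], Theorem 5.1 there. Its original proof starts from differentiability and Lipschitz properties of the control-to-state map [5]. These are combined with the generalized open mapping theorem [19] to obtain a linearization theorem in several pairs of norms. The second derivative of the Lagrange function is then split along the strongly active set, and the resulting terms are absorbed one by one.

We keep the hypotheses of [7] and shorten the argument by three observations.

* The admissible controls form a weakly compact subset of $L^2$. The convex set that the regularity condition declares to be absorbing is therefore closed, and Baire's theorem replaces the open mapping theorem.
* Only competitors whose cost exceeds the reference cost by at most a quadratic amount need attention. Their increments are negligible on the strongly active set. The whole increment is thus close to a direction of coercivity, and continuity of the quadratic form replaces the splitting.
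* If state and control increments are measured together, a single $L^2$ bound for the Taylor remainder in the boundary condition replaces the linearization estimates. Beyond the linear theory we need only the weak maximum principle.

The proof yields every growth constant below one half of the coercivity constant. With small additions it gives the two variants in [7, Theorem 5.2 and Section 6]. The first concerns boundary conditions $\partial_\nu y=b_1(x,y)+b_2(x)u$ and is obtained for $n\le4$. The second uses a weighted norm and requires $n\le3$.

Several ingredients are borrowed. The plan of expanding the Lagrange function and moving the increment into the linearized cone is due to Maurer and Zowe [11]. The comparison of $L^1$- and $L^2$-norms on the strongly active set is used in [7]. Discarding expensive competitors is the customary start of proofs by contradiction. The arguments closest to ours are those for [1, Theorem 3.63] and for Theorem 4.4 of Wachsmuth [18]. Those theorems are stated in one norm and assume coercivity on an approximate critical cone, so they do not contain the result of [7]. Finally, the Baire argument is the first half of the classical proof of open mapping theorems, cf. [14], [17], [19]. Our point is that the second half is not needed for this problem.

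No result of [7] is used. The routine estimates are proved in the Appendix.

**2. The optimal control problem.** Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with Lipschitz boundary $\Gamma$, and let $Y=H^1(\Omega)\cap C(\overline\Omega)$. The task is to minimize

$$F_0(y,u)=\int_\Omega f(x,y)\,dx+\int_\Gamma g(x,y,u)\,dS \tag{2.1}$$

over the *feasible* pairs. These are the pairs $w=(y,u)\in Y\times L^\infty(\Gamma)$ with

$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=b(x,y,u)\ \text{ on }\Gamma \tag{2.2}$$

in the weak sense, and

$$F_i(y)=0\quad(i=1,\dots,m),\qquad E(y)\in K, \tag{2.3}$$

$$u\in\mathcal U^{ad}=\{u\in L^\infty(\Gamma)\mid u_a\le u\le u_b\ \text{a.e.}\}. \tag{2.4}$$

Here $u_a,u_b\in L^\infty(\Gamma)$, and $K$ is a closed convex subset of a real Banach space $Z$. The maps $F_i:C(\overline\Omega)\to\mathbb R$ and $E:C(\overline\Omega)\to Z$ are of class $C^2$. With

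$$T=(F_1,\dots,F_m,E),\qquad \mathbf Z=\mathbb R^m\times Z,\qquad \mathbf K=\{0\}\times K,$$

the constraints (2.3) read $T(y)\in\mathbf K$. A feasible reference pair $\bar w=(\bar y,\bar u)$ is fixed throughout. The letter $c$ denotes positive constants that depend only on the fixed data, including $\bar w$ and the multipliers and parameters introduced below.

We fix exponents $r,s\in[2,\infty]$ and a compact, possibly empty, set $A\subset\overline\Omega$. They are arbitrary if $n=2$. If $n\ge3$, we require

$$r<\frac{2n}{n-3},\qquad s<\frac{2(n-1)}{n-3},\qquad A\subset\Omega, \tag{2.5}$$

where both fractions mean $\infty$ for $n=3$. Lebesgue norms without an indicated domain are taken over $\Gamma$, and a prime on an exponent denotes its conjugate. Put

$$\|y\|_2=\|y\|_{C(A)}+\|y\|_{L^r(\Omega)}+\|y\|_{L^s},$$

$$\|(y,u)\|=\|y\|_2+\|u\|_{L^2},\qquad \|(y,u)\|_\infty=\|y\|_{C(\overline\Omega)}+\|u\|_{L^\infty}.$$

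Then $\|w\|\le c\|w\|_\infty$.

Let $\eta$ be a continuous nondecreasing function on $[0,\infty)$ with $\eta(0)=0$. Let $\omega$ stand for $y$ or $(y,u)$, with $|(y,u)|=|y|+|u|$. Given a Lebesgue space $X$, we say that a function $a(x,\omega)$ is *of type* $X$ if $a(\cdot,0)\in X$ and for every $M>0$ there is $\Psi_M\in X$ with

$$|a(x,\omega_1)-a(x,\omega_2)|\le\Psi_M(x)\,\eta(|\omega_1-\omega_2|)\qquad\text{for a.a. }x\text{ and all }|\omega_1|,|\omega_2|\le M.$$

**(A1)** The functions $f,g,b$ are measurable in $x$ and of class $C^2$ in the remaining variables.

**(A2)** (i) We have $b_y\le0$ and $b(\cdot,0)\in L^p(\Gamma)$ for some $p>n-1$. The derivatives $b_y,b_u$ are bounded for bounded $(y,u)$, uniformly in $x$, and $b_{yy},b_{yu},b_{uu}$ are of type $L^\infty(\Gamma)$.

(ii) We have $f(\cdot,0)\in L^1(\Omega)$ and $f_y(\cdot,0)\in L^{r'}(\Omega)$, and $f_{yy}$ is of type $L^{(r/2)'}(\Omega)$.

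(iii) We have $g(\cdot,0)\in L^1(\Gamma)$, $g_y(\cdot,0)\in L^{s'}(\Gamma)$ and $g_u(\cdot,0)\in L^2(\Gamma)$. The derivatives $g_{yy}$, $g_{yu}$, $g_{uu}$ are of type $L^{(s/2)'}(\Gamma)$, $L^{2(s/2)'}(\Gamma)$, $L^\infty(\Gamma)$, respectively.

**(A3)** For every $M>0$ there is a constant $C_M$ such that

$$\|T'(\bar y)z_1\|_{\mathbf Z}\le c\|z_1\|_2,\qquad \|T''(\bar y)[z_1,z_2]\|_{\mathbf Z}\le c\|z_1\|_2\|z_2\|_2,$$

$$\|(T''(y_1)-T''(y_2))[z_1,z_2]\|_{\mathbf Z}\le C_M\,\eta(\|y_1-y_2\|_{C(\overline\Omega)})\,\|z_1\|_2\|z_2\|_2$$

for all $z_j,y_j\in C(\overline\Omega)$ with $\|y_j\|_{C(\overline\Omega)}\le M$.

REMARK 2.1. *These are the assumptions (A1)–(A3) of [7], apart from a Lipschitz condition on $T'$ that we omit. They remain true if $s$ is increased within its range, because the spaces in (A2) grow and $\|\cdot\|_2$ becomes stronger. The other hypotheses and the conclusions of our theorems do not involve $s$. We may therefore increase $s$ whenever convenient.*

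**3. The linearized equation, first order optimality system.** Let $0\le\alpha\in L^\infty(\Gamma)$ and $h\in L^\gamma(\Gamma)$ with $\gamma>n-1$. It is classical that the weak solution of

$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y+\alpha y=h\ \text{ on }\Gamma \tag{3.1}$$

belongs to $Y$ and satisfies

$$\|y\|_{C(\overline\Omega)}\le c\|h\|_{L^\gamma}, \tag{3.2}$$

see [15], [2], [16, Section 4.2].

Write $\bar b_y,\bar b_u$ for the derivatives of $b$ along $\bar w$. For $h\in L^\infty(\Gamma)$, let $Nh$ be the solution of (3.1) with $\alpha=-\bar b_y$. The *linearized state* of a direction $v\in L^\infty(\Gamma)$ is $z_v=N(\bar b_uv)$.

LEMMA 3.1. *Assume (A1) and (A2). Then*

(a) *$\|Nh\|_2\le c\|h\|_{L^2}$ and $\|z_v\|_2\le c\|v\|_{L^2}$ for all $h,v\in L^\infty(\Gamma)$;*

(b) *$\|y-\bar y\|_{C(\overline\Omega)}\le c\|u-\bar u\|_{L^\infty}$ for all feasible pairs $(y,u)$.*

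The proof is given in Appendix 7.1.

As in [7], we are given multipliers $\bar\lambda\in\mathbb R^m$, $\bar z^*\in Z^*$ and an adjoint state $\bar\varphi$ that lies in $W^{1,\sigma}(\Omega)$ for all $\sigma<n/(n-1)$. By the trace theorem [13],

$$\bar\varphi\in L^\gamma(\Gamma)\quad\text{for all }\gamma<\frac{n-1}{n-2}\qquad(\text{all }\gamma<\infty\text{ if }n=2). \tag{3.3}$$

Fix $q>n/2$ and let $Y_{q,p}=\{y\in Y\mid -\Delta y+y\in L^q(\Omega),\ \partial_\nu y\in L^p(\Gamma)\}$. This space contains all feasible states. By (3.3) and Sobolev's embedding, the *Lagrange function*

$$\mathcal L(y,u)=F_0(y,u)-\int_\Omega(-\Delta y+y)\bar\varphi\,dx-\int_\Gamma(\partial_\nu y-b(\cdot,y,u))\bar\varphi\,dS+\langle(\bar\lambda,\bar z^*),T(y)\rangle$$

is well defined on $Y_{q,p}\times L^\infty(\Gamma)$. Put

$$H=g+\bar\varphi\,b,\qquad \ell=H_u(\cdot,\bar y,\bar u)\in L^1(\Gamma).$$

The *first order optimality conditions* are

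$$\mathcal L_y(\bar w)z=0\qquad\forall z\in Y_{q,p}, \tag{3.4}$$

$$\mathcal L_u(\bar w)(u-\bar u)=\int_\Gamma\ell\,(u-\bar u)\,dS\ge0\qquad\forall u\in\mathcal U^{ad}, \tag{3.5}$$

$$\langle\bar z^*,\kappa-E(\bar y)\rangle\le0\qquad\forall\kappa\in K. \tag{3.6}$$

Let $H''$ be the Hessian of $H$ with respect to $(y,u)$. For directions $d_j=(z_j,v_j)$ we have

$$\mathcal L''(w)[d_1,d_2]=\int_\Omega f_{yy}(\cdot,y)z_1z_2\,dx+\int_\Gamma d_1H''(\cdot,y,u)d_2^{\,T}\,dS+\langle(\bar\lambda,\bar z^*),T''(y)[z_1,z_2]\rangle. \tag{3.7}$$

This symmetric form makes sense for all $d_j\in Y\times L^\infty(\Gamma)$. We write $B=\mathcal L''(\bar w)$ and $B[d]^2=B[d,d]$.

**4. Regularity condition and expansion of the objective.** The sets

$$\mathcal C=\bigcup_{\theta\ge0}\theta\,(\mathcal U^{ad}-\bar u),\qquad \mathcal K=\bigcup_{\theta\ge0}\theta\,(\mathbf K-T(\bar y))$$

are convex cones, hence closed under addition. Define

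$$\Lambda v=T'(\bar y)z_v,\qquad L=\{v\in\mathcal C\mid \Lambda v\in\mathcal K\}.$$

The pairs $(z_v,v)$ with $v\in L$ form the *linearized cone* $L(\mathcal M,\bar w)$ of [7]. The regularity condition imposed there is that of Zowe and Kurcyusz [19]:

**(R)** $\qquad\Lambda\mathcal C-\mathcal K=\mathbf Z.$

LEMMA 4.1. *Assume (A1)–(A3) and (R). For every $e\in\mathbf Z$ there is $h\in\mathcal C$ with $\Lambda h-e\in\mathcal K$ and $\|h\|_{L^\infty}\le c\|e\|_{\mathbf Z}$.*

*Proof.* By Lemma 3.1(a) and (A3), $\Lambda$ extends to a bounded operator from $L^2(\Gamma)$ to $\mathbf Z$. The set $\mathcal U^{ad}$ is weakly compact in $L^2(\Gamma)$. Hence the convex set

$$D=\Lambda(\mathcal U^{ad}-\bar u)-(\mathbf K-T(\bar y))$$

is closed, being the sum of a weakly compact set and a weakly closed set.

Both $\mathcal U^{ad}-\bar u$ and $\mathbf K-T(\bar y)$ are convex and contain $0$. So (R) says that each point of $\mathbf Z$ lies in $jD$ for all large integers $j$. By Baire's theorem, $D\cap(-D)$ has an interior point. Being convex and symmetric, it contains a closed ball of some radius $\mu>0$ about $0$.

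Thus $e\in\theta D$ for $\theta=\|e\|_{\mathbf Z}/\mu$. This gives $h\in\theta(\mathcal U^{ad}-\bar u)$ with $\Lambda h-e\in\mathcal K$, and $\|h\|_{L^\infty}\le\theta\|u_b-u_a\|_{L^\infty}$. □

The last assumption of [7] controls the term $\bar\varphi\,b''$ in (3.7).

**(A4)** At least one of the following holds.

(i) $\bar\varphi\in L^\infty(\Gamma)$.

(ii) $b_{uu}\equiv0$, and for $n\ge3$ also $\bar\varphi\in L^\gamma(\Gamma)$ with some $\gamma>n-1$.

(iii) $b_{uu}\equiv b_{yu}\equiv0$, and for $n\ge4$ also $\bar\varphi\in L^\gamma(\Gamma)$ with some $\gamma>(n-1)/2$.

(iv) $b_{uu}\equiv b_{yu}\equiv b_{yy}\equiv0$.

LEMMA 4.2. *Assume (A1)–(A4) and (3.4)–(3.6), and let $s$ be sufficiently large within its range. Then*

$$|B[d_1,d_2]|\le c\|d_1\|\,\|d_2\|\qquad\forall d_1,d_2\in Y\times L^\infty(\Gamma). \tag{4.1}$$

*If $w=(y,u)$ is feasible and $d=w-\bar w$ satisfies $\|d\|_\infty\le1$, then*

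$$\Big|F_0(w)-F_0(\bar w)-I(w)-\tfrac12B[d]^2\Big|\le c\,\eta(\|d\|_\infty)\,\|d\|^2, \tag{4.2}$$

*where*

$$I(w)=\int_\Gamma|\ell|\,|u-\bar u|\,dS+|\langle\bar z^*,E(y)-E(\bar y)\rangle|.$$

This follows from Taylor's formula and Hölder's inequality, see Appendix 7.2.

**5. Second order sufficient optimality conditions.** For $\tau>0$, define the strongly active set and the associated truncation by

$$\Gamma_\tau=\{x\in\Gamma\mid|\ell(x)|\ge\tau\},\qquad Pv=\chi_{\Gamma\setminus\Gamma_\tau}v.$$

The second order condition of [7] is the following.

**(SSC)** There are $\tau,\delta>0$ such that every $v\in L$ satisfies

$$B[(z_{Pv},Pv)]^2\ge\delta\|Pv\|_{L^2}^2. \tag{5.1}$$

THEOREM 5.1. *Assume (A1)–(A4), and let the feasible pair $\bar w$ satisfy (3.4)–(3.6), (R) and (SSC). Then for every $\delta'\in(0,\delta/2)$ there is $\varrho>0$ such that*

$$F_0(y,u)\ge F_0(\bar y,\bar u)+\delta'\|u-\bar u\|_{L^2}^2 \tag{5.2}$$

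*for all feasible pairs $(y,u)$ with $\|u-\bar u\|_{L^\infty}<\varrho$.*

*Proof.* For a feasible pair $w=(y,u)$ put

$$d=(z,v)=w-\bar w,\qquad t=\|d\|,\qquad\varepsilon=\|d\|_\infty,$$

so that $t\le c\varepsilon$. By Lemma 3.1(b), it suffices to prove (5.2) whenever $\varepsilon\le1$ is small enough. We may suppose that $F_0(w)-F_0(\bar w)\le\delta t^2$, since otherwise (5.2) is clear.

*Step 1: $v$ is close to $Pv$.* Lemma 4.2 now gives $I(w)\le ct^2$. As $|\ell|\ge\tau$ on $\Gamma_\tau$ and $|v|\le\varepsilon$, we obtain

$$\int_{\Gamma_\tau}|v|\,dS\le ct^2,\qquad \|v-Pv\|_{L^2}^2\le c\varepsilon t^2. \tag{5.3}$$

*Step 2: $v$ is close to $L$.* The remainder $\xi=b(\cdot,y,u)-b(\cdot,\bar y,\bar u)-\bar b_yz-\bar b_uv$ satisfies $|\xi|\le c(z^2+v^2)$. Subtracting the two state equations gives $z=z_v+N\xi$. By Lemma 3.1(a),

$$\|z-z_v\|_2\le c\|\xi\|_{L^2}\le c\varepsilon t. \tag{5.4}$$

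In particular $t\le c\|v\|_{L^2}+c\varepsilon t$, so $t\le c\|v\|_{L^2}$ for small $\varepsilon$.

Apply Lemma 4.1 to

$$e=T(y)-T(\bar y)-\Lambda v=\big(T(y)-T(\bar y)-T'(\bar y)z\big)+T'(\bar y)(z-z_v).$$

By Taylor's formula, (A3) and (5.4), the resulting $h\in\mathcal C$ satisfies

$$\|h\|_{L^\infty}\le c\|e\|_{\mathbf Z}\le c\,(t^2+\|\xi\|_{L^2})\le c\varepsilon t. \tag{5.5}$$

Moreover $v+h\in\mathcal C$ and $\Lambda(v+h)=(T(y)-T(\bar y))+(\Lambda h-e)\in\mathcal K$. Hence $v+h\in L$.

*Step 3: conclusion.* Let $\tilde v=P(v+h)$ and $\tilde d=(z_{\tilde v},\tilde v)$. By (5.3)–(5.5) and Lemma 3.1(a),

$$\|d-\tilde d\|\le\|z-z_v\|_2+c\|v-Pv\|_{L^2}+c\|h\|_{L^2}\le c\sqrt\varepsilon\,t.$$

Consider the quadratic form $Q(z,v)=B[(z,v)]^2-\delta\|v\|_{L^2}^2$. Inequality (5.1) for $v+h$ says that $Q(\tilde d)\ge0$. Therefore, by (4.1),

$$Q(d)\ge Q(d)-Q(\tilde d)\ge-c\|d-\tilde d\|\,\|d+\tilde d\|\ge-c\sqrt\varepsilon\,t^2.$$

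We insert this in (4.2) and use $I(w)\ge0$ and $t\le c\|v\|_{L^2}$:

$$F_0(w)-F_0(\bar w)\ge\Big(\frac\delta2-c\sqrt\varepsilon-c\,\eta(\varepsilon)\Big)\|v\|_{L^2}^2.$$

The bracket exceeds $\delta'$ for small $\varepsilon$. □

Condition (5.1) was used for the single direction $v+h$, and the second term of $I(w)$ has not been exploited yet. This leads to the weaker condition of [7] that takes strongly active state constraints into account.

**(SSC′)** There are $\beta,\tau,\delta>0$ such that (5.1) holds for all $v\in L$ with

$$\langle\bar z^*,E'(\bar y)z_v\rangle\ge-\beta\|Pv\|_{L^1}. \tag{5.6}$$

THEOREM 5.2. *Let $n\le4$ and $b(x,y,u)=b_1(x,y)+b_2(x)u$. Then Theorem 5.1 remains true with (SSC′) in place of (SSC).*

*Proof.* We only have to show that the direction $v+h$ of the preceding proof satisfies (5.6) for small $\varepsilon$. Since $n\le4$, we may take $s\ge4$. The form of $b$ gives $|\xi|\le cz^2$, hence $\|\xi\|_{L^2}\le ct^2$. By (5.5), $\|h\|_{L^\infty}+\|e\|_{\mathbf Z}\le ct^2$. The $Z$-component of the formula for $\Lambda(v+h)$ then yields

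$$|\langle\bar z^*,E'(\bar y)z_{v+h}\rangle|\le I(w)+ct^2\le c\|v\|_{L^2}^2.$$

On the other hand, by (5.3) and $|v|\le\varepsilon$,

$$\|P(v+h)\|_{L^1}\ge\|v\|_{L^1}-ct^2\ge(\varepsilon^{-1}-c)\|v\|_{L^2}^2.$$

Together these imply (5.6) for $v+h$ when $\varepsilon>0$ is small. □

The case $n=2$ is [7, Theorem 5.2].

**6. A weighted second order condition.** For $n\le3$, Section 6 of [7] outlines how (A4) can be exchanged for coercivity in the norm

$$\|v\|_\varphi=\Big(\int_\Gamma(1+|\bar\varphi|)\,v^2\,dS\Big)^{1/2}.$$

The proof above covers this variant as well.

THEOREM 6.1. *Let $n\le3$, assume (A1)–(A3), and let the feasible pair $\bar w$ satisfy (3.4)–(3.6) and (R). Suppose that (SSC) holds with $\Gamma_\tau$ replaced by $\Gamma_{\tau,\varphi}=\{x\in\Gamma\mid|\ell|\ge\tau(1+|\bar\varphi|)\}$ and with $\delta\|Pv\|_\varphi^2$ on the right of (5.1). Then the conclusion of Theorem 5.1 holds, even with $\|u-\bar u\|_\varphi$ in (5.2).*

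*Proof.* Redefine $\|(z,v)\|=\|z\|_2+\|v\|_\varphi$ and take $s>4$. Then $\bar\varphi\in L^{(s/2)'}(\Gamma)$ by (3.3), so $\|z\|_\varphi\le c\|z\|_2$. The Cauchy–Schwarz inequality gives

$$\int_\Gamma|\bar\varphi|\,(|z_1|+|v_1|)(|z_2|+|v_2|)\,dS\le c\|d_1\|\,\|d_2\|.$$

This bounds the terms containing $\bar\varphi\,b''$ in Appendix 7.2, the only place where (A4) is used. Hence Lemma 4.2 holds for the new norm.

Step 1 now gives $\int_{\Gamma_{\tau,\varphi}}(1+|\bar\varphi|)|v|\,dS\le ct^2$, and so $\|v-Pv\|_\varphi^2\le c\varepsilon t^2$. Steps 2 and 3 apply with controls measured in $\|\cdot\|_\varphi$, because $\|\cdot\|_{L^2}\le\|\cdot\|_\varphi\le c\|\cdot\|_{L^\infty}$. □

**7. Appendix.**

**7.1. Proof of Lemma 3.1.** (a) Since $\bar b_u$ is bounded, it suffices to estimate $y=Nh$. For $n=2$, use (3.2) with $\gamma=2$.

For $n\ge3$ we use a power of $y$ as a test function, following Moser [12]. Choose $k\ge1$ such that

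$$r_k:=\frac{2kn}{n-2}\ge r,\qquad s_k:=\frac{2k(n-1)}{n-2}\ge\max\{s,4k-2\}.$$

Every large $k$ will do for $n=3$, and $k=(n-2)/(n-3)$ will do for $n\ge4$. As $y$ is bounded, $|y|^{2k-2}y$ belongs to $H^1(\Omega)$. Testing with it and using $\bar b_y\le0$, we get

$$\int_\Omega\Big(\frac{2k-1}{k^2}\big|\nabla|y|^k\big|^2+|y|^{2k}\Big)dx\le\int_\Gamma|h|\,|y|^{2k-1}dS\le\|h\|_{L^2}\|y\|_{L^{4k-2}}^{2k-1}.$$

Put $J=\|y\|_{L^{r_k}(\Omega)}+\|y\|_{L^{s_k}}$. The space $H^1(\Omega)$ is mapped continuously into $L^{2n/(n-2)}(\Omega)$ and $L^{2(n-1)/(n-2)}(\Gamma)$, see [13]. Applied to $|y|^k$, this gives $J^{2k}\le c\|h\|_{L^2}J^{2k-1}$, that is, $J\le c\|h\|_{L^2}$. Finally, $\|y\|_{C(A)}\le c\|y\|_{L^2(\Omega)}$ by the interior estimate for $-\Delta y+y=0$ [9, Theorem 8.17].

(b) Let $\psi\in Y$ solve (3.1) with $\alpha=0$ and $h=1$. Testing with its negative part shows that $\psi\ge0$. Put

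$$\mu=\|b(\cdot,\bar y,u)-b(\cdot,\bar y,\bar u)\|_{L^\infty}\le c\|u-\bar u\|_{L^\infty},\qquad\zeta=(y-\bar y-\mu\psi)^+.$$

Where $\zeta>0$ we have $y>\bar y$, hence $b(\cdot,y,u)\le b(\cdot,\bar y,u)$. Testing the equation for $y-\bar y-\mu\psi$ with $\zeta$ gives

$$\|\zeta\|_{H^1(\Omega)}^2=\int_\Gamma\big(b(\cdot,y,u)-b(\cdot,\bar y,\bar u)-\mu\big)\zeta\,dS\le0.$$

Thus $y-\bar y\le\mu\psi$. The test function $(\bar y-y-\mu\psi)^+$ gives $\bar y-y\le\mu\psi$ in the same way. □

**7.2. Proof of Lemma 4.2.** We first show that $H_{yy},H_{yu},H_{uu}$ are of the same types as $g_{yy},g_{yu},g_{uu}$. For this it suffices that

$$\bar\varphi\in L^{(s/2)'}(\Gamma)\ \text{ if }b_{yy}\not\equiv0,\qquad \bar\varphi\in L^{2(s/2)'}(\Gamma)\ \text{ if }b_{yu}\not\equiv0,\qquad \bar\varphi\in L^\infty(\Gamma)\ \text{ if }b_{uu}\not\equiv0.$$

The third statement is contained in (A4). For $n=2$, the first two follow from (3.3) with $s=\infty$. For $n\ge3$, the exponents $(s/2)'$ and $2(s/2)'$ decrease to $(n-1)/2$ and $n-1$ as $s$ approaches its bound in (2.5). The first two statements then follow for large $s$ from (A4), together with (3.3) when $n=3$.

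A function of type $X$, evaluated along $\bar w$, belongs to $X$. If $\bar w$ is replaced by $\bar w+\theta d$ with $0\le\theta\le1$, it changes by at most $\Psi_M\,\eta(\|d\|_\infty)$, where $M=\|\bar w\|_\infty+1$. We apply (A3) to the last term of (3.7) and Hölder's inequality to the integrals, noting that

$$\frac1{(r/2)'}+\frac2r=\frac1{(s/2)'}+\frac2s=\frac1{2(s/2)'}+\frac1s+\frac12=1.$$

This gives (4.1) and

$$\big|\mathcal L''(\bar w+\theta d)[d,d]-B[d]^2\big|\le c\,\eta(\|d\|_\infty)\,\|d\|^2\qquad(0\le\theta\le1). \tag{7.1}$$

By (A1), (A2), dominated convergence and the smoothness of $T$, the function $\theta\mapsto\mathcal L(\bar w+\theta d)$ is of class $C^2$. On feasible pairs, $\mathcal L(y,u)=F_0(y,u)+\langle\bar z^*,E(y)\rangle$. Taylor's formula and (3.4) therefore give, for some $\theta\in(0,1)$,

$$F_0(w)-F_0(\bar w)=\int_\Gamma\ell\,(u-\bar u)\,dS-\langle\bar z^*,E(y)-E(\bar y)\rangle+\tfrac12\mathcal L''(\bar w+\theta d)[d,d].$$

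In (3.5), insert the control that equals $u$ where $\ell\,(u-\bar u)<0$ and equals $\bar u$ elsewhere. This shows that $\ell\,(u-\bar u)\ge0$ a.e. In view of (3.6), the first two terms on the right thus add up to $I(w)$. Now (4.2) follows from (7.1). □
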